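# Error-Free Agents on Anonymous Graphs Need Time × Space Nearly mn

Claude

*Autonomous unpublished manuscript*

## Abstract

We study teams of agents that walk on an undirected graph without node identifiers and decide whether two nodes are connected. The model is the jumping automaton of Cook and Rackoff, with any number of movable pebbles. We prove that a team that never reports connected nodes as disconnected needs time $T$ and space $S$ with $ST=\Omega(mn/\log^2 n)$, on $d$-regular graphs with $n$ nodes, $m$ edges and $3\le d\le n/32$. This covers deterministic and Las Vegas teams, and depth-first search attains the product up to a factor $O(\log^3 n)$. For such teams we thus reach, up to logarithmic factors, the bound $ST=\Omega(mn)$ that Beame, Borodin, Raghavan, Ruzzo and Tompa put forward as a goal. As a consequence, an error-free agent-based graph neural network with polylogarithmic total memory needs nearly $n^2$ steps to count the nodes of a cubic graph.

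## 1 Introduction

Many graph algorithms can be viewed as a few agents that move along edges and remember part of what they see. The AgentNet architecture of Martinkus, Papp, Schesch and Wattenhofer [1] turns this view into a neural network. Its analysis shows that an intelligent agent can be much faster than a random walk: by depth-first search, it explores a component exactly in a linear number of steps.

This search leaves a mark on every node it visits. It is natural to ask whether the speed comes from the clever policy or from the memory. Could a small team with bounded embeddings and few marks be just as fast, if its members cooperate perfectly?

This is a form of an old question in complexity theory. Such a team is a *jumping automaton on graphs* (JAG) [2]. Beame et al. [7] proposed proving $ST=\Omega(mn)$ for undirected connectivity in this model. To our knowledge, once all pebbles may move, earlier lower bounds exceed linear time only by a factor $n^{o(1)}$, even for deterministic automata.

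We prove $ST=\Omega(mn/\log^2n)$ on regular graphs of degree between $3$ and $n/32$, for every team whose answer "disconnected" is always correct. The argument has two parts. To be sure that it has seen a whole component, a team must close $\Omega(m)$ independent cycles. On a random graph, it closes only $O(S)$ of them in $n/\log^2 n$ moves, up to constants. The second part is the difficult one, because so long a walk intersects itself very often without the team noticing.

The theorem concerns anonymous nodes. It does not apply to algorithms that read node names, or to teams that may wrongly answer "disconnected".

## 2 Related work

### 2.1 Walking networks and connectivity algorithms

AgentNet [1] and random search neural networks [19] use systematic search to improve on the coverage of random walks. For undirected connectivity, a random walk needs logarithmic space and time $O(mn)$ [3]. Landmarks yield time–space tradeoffs [4, 5]. All these random-walk algorithms can wrongly answer "disconnected". Reingold's algorithm [6] is deterministic and uses logarithmic space, but takes a large polynomial time. See [18] for a recent account.

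### 2.2 Lower bounds

Beame et al. [7] proved quadratic tradeoffs when the movement of pebbles is restricted, for instance to one active pebble among unmovable ones. For movable pebbles without jumps, they obtained time $\Omega(m\log n)$ in small space [8]. Edmonds [9] proved time $n^{1+\Omega(1/\log\log n)}$ for JAGs with $O(\log n/\log\log n)$ pebbles. His result also covers Monte Carlo automata, so ours does not contain it. Much stronger bounds are known for directed graphs [20].

### 2.3 Techniques

Fooling a walker with a double cover is due to Borodin, Ruzzo and Tompa [10], and was developed in [7, 8]. Cutting a computation into blocks and taking a union bound over memory states is the method of Borodin and Cook [11]. Dinur [12] applies it to finding many collisions, with blocks whose length is set by the birthday bound.

We also use Stallings folding [13] and switchings in Latin rectangles [16]. Closed walks in random permutations are usually analyzed by summing over all patterns of self-intersection [14, 15], which is effective below length $\sqrt n$. Our new ingredient is a weighted description of closed walks that works up to length $n/\log^2n$, including for adaptively chosen walks.

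## 3 Agent model

Logarithms are binary. Input graphs are simple and $d$-regular, and their edges are properly colored with $d$ colors. The colors serve as port labels. Our bounds therefore also hold when more general port labelings are allowed.

A **team** has $p$ pebbles and a shared control with $q$ states. It *observes* which pebbles are on the same node. Depending on this observation, its state and the current time, it either halts with an output or changes state and makes one move:

- a *walk* takes one pebble along the edge of a chosen color;
- a *jump* takes one pebble to the position of another.

The transition rule is arbitrary. It may depend on $n$ and $d$, and it may be randomized. Time is the number of moves, and space is
$$S=p\log n+\log q .$$
In the connectivity problem, two of the pebbles stay on the query nodes $s$ and $t$. The others start on $s$ or $t$.

Throughout, $n$ is a sufficiently large multiple of $4$, and
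$$3\le d\le n/32,\qquad m=dn/2,\qquad \nu=n/4 .$$
Let $\mathcal H$ be the set of simple, properly $d$-edge-colored, $d$-regular bipartite graphs on two fixed sides of $\nu$ nodes each.

## 4 Theoretical analysis

We first study how quickly a team can close cycles, and then derive the tradeoff. The proofs are in Appendices A and B.

### 4.1 Closing cycles

Consider a run on a graph $H=(V,E)$. Give each pebble $a$ a *history* $h_a\in\mathbb F_2^E$, initially zero. A walk adds the traversed edge to the history. A jump copies the history of the target pebble. Let $Z$ be the span of the vectors $h_a+h_b$, over all times and all pairs $a,b$ that share a node at that time.

For $x\in\mathbb F_2^E$, the double cover $H^x$ has node set $V\times\mathbb F_2$. Each edge $e=\{u,v\}$ gives two edges $\{(u,\sigma),(v,\sigma+x_e)\}$ of the same color. We call $\sigma$ the *sheet*. The graph $H^0$ consists of two disjoint copies of $H$.

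**Lemma 1.** *Let $H$ be connected, and suppose a sequence of moves has $\dim Z<|E|-|V|+1$. Then there is a connected cover $H^x$ on which these moves produce the same observations as on $H^0$, for every choice of initial sheets.*

On a known graph of small diameter, $Z$ can be filled quickly by walking around short cycles. Our main technical result says that this is impossible on an unknown graph.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $\tau=\lfloor cn/\log^2n\rfloor$. Start a deterministic team with $p\le\tau$ pebbles in a fixed state and on fixed nodes, and run it for $\tau$ moves on a uniformly random $H\in\mathcal H$. For every integer $K\ge p$,*
$$\Pr[\dim Z\ge K+p]\le n^{2p}\,2^{-K}.$$

Intuitively, each closed cycle is an event of probability about $1/n$. Naming a cycle by its two ends gives $\tau^2$ possibilities, which would restrict us to $\tau\approx\sqrt n$. We show that the relevant cycles can be named with only $O(\tau\log^2n)$ possibilities each, in an amortized sense.

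### 4.2 Time and space

The failure probability in Theorem 2 is small enough for a union bound over everything the team can remember. This gives our main result.

**Theorem 3.** *Consider a team with space $S$ on $d$-regular graphs with $n$ nodes, where $3\le d\le n/32$. Suppose that*

- *if $s$ and $t$ are connected, it never answers "disconnected";*
- *otherwise, it answers "disconnected" within $T$ moves with probability at least $1/2$.*

*Then $ST=\Omega(mn/\log^2n)$, with an absolute implied constant.*

The theorem applies to deterministic teams and, by Markov's inequality, to the expected time of Las Vegas teams. Depth-first search with a pebble on each visited node has $T=O(m)$ and $S=O(n\log n)$. The bound on the product is therefore optimal up to a factor $O(\log^3n)$.

The direction of the error matters, since a random walk covers a connected regular graph in expected time $O(n^2)$ [17].

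**Corollary 4.** *Let $d=\lfloor n/32\rfloor$ and $S=O(\log n)$. A team whose answer "connected" is always correct can decide connectivity with bounded error in $O(n^2)$ moves. A team whose answer "disconnected" is always correct needs $\Omega(n^3/\log^3n)$ moves.*

We now return to AgentNet. Suppose it has $k$ agents and runs for $\ell$ steps, with edge colors as edge features. All embeddings have $b$ bits, and at any time at most $M$ nodes differ from a common initial embedding. We allow arbitrary update functions, random transitions and global communication. The agents start on a common node or on independent uniform nodes.

**Corollary 5.** *Suppose that on every connected, properly 3-edge-colored cubic graph with at most $n$ nodes, such a network outputs the number of nodes with probability at least $1/2$, and otherwise abstains. Then*
$$k\ell\,(k+M)(b+\log n)=\Omega(n^2/\log^2n).$$

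The depth-first agent of [1] can count nodes with $k=1$, $M=n$, $b=O(\log n)$ and $\ell=O(n)$. Its use of memory is thus optimal up to logarithmic factors among error-free single agents with $O(n)$ steps.

## 5 Conclusion

On anonymous regular graphs, no error-free team improves on the time–space product of depth-first search by more than a polylogarithmic factor. Cooperation, jumps and random choices do not change this. We leave open whether the bound can be attained in small space, and whether it extends to deterministic automata that read node names.

## A Proofs for Section 4.1

### A.1 Double covers

*Proof of Lemma 1.* The cycle space of $H$ has dimension $|E|-|V|+1$, so some cycle $z$ lies outside $Z$. Choose $x$ orthogonal to $Z$ with $\langle x,z\rangle=1$. Walking around $z$ changes the sheet, so $H^x$ is connected.

Make the same moves in $H^0$ and in $H^x$. The sheets of pebble $a$ in the two runs differ by $\langle x,h_a\rangle$. If $a$ and $b$ are above the same node of $H$, then $\langle x,h_a+h_b\rangle=0$. Hence they meet in one run exactly when they meet in the other. ∎

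### A.2 Diagrams and pivots

A **diagram** is a bipartite edge-colored multigraph in which no node has two edges of the same color. To **glue** two nodes on the same side, identify them and then *fold*: repeatedly identify two edges that share a node and a color.

We use three standard facts [13]. The result does not depend on the order of identifications. Folding does not increase the cycle rank. Attaching pendant paths to a diagram and folding identifies no two of its original nodes.

Let $\varphi$ be a color-preserving homomorphism from a diagram to $H$. Distinct nodes, or distinct edges, with the same image are **twins**. The map $\varphi$ remains well defined when twins are glued. An edge $f$ **avoids** an edge $e$ if $\varphi(f)\ne\varphi(e)$.

We will select edges $e_1,\dots,e_r$ with distinct images, called **pivots**. A **detour** for $e_i$ is a walk between its ends whose edges avoid $e_1,\dots,e_i$.

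**Lemma 6.** *Suppose a diagram has cycle rank at most $r$ and has $r$ pivots, each with a detour. Then deleting the pivots leaves a spanning tree of each component.*

*Proof.* A detour for $e_i$ can use only pivots of larger index. By downward induction, the ends of every pivot are connected without using any pivot. Deleting the $r$ pivots therefore preserves the components and lowers the cycle rank by $r$. ∎

Now fix a diagram $\Gamma$ with $r$ designated pivots and some *roots*, whose images are prescribed. Call $H$ **compatible** with it if there is a homomorphism $\Gamma\to H$ that respects the roots and under which no pivot has a twin.

**Lemma 7.** *Suppose $\Gamma$ has at most $\nu/12$ edges, and every node is connected to a root without using pivots. Then a uniform $H\in\mathcal H$ is compatible with probability at most $(2/\nu)^r$.*

*Proof.* Take a compatible $H$ and process the pivots in order. Let the current pivot have image $\{u,v\}$, with $u$ on the left. Choose an edge $\{u',v'\}$ of the same color in the current graph, with $u'$ on the left. We require that it lies outside $\varphi(\Gamma)$, and that $\{u,v'\}$ and $\{u',v\}$ are non-edges. There are at least $\nu-\nu/12-2d\ge\nu/2$ choices. Replace the two edges by $\{u,v'\}$ and $\{u',v\}$, keeping the color. The new graph is in $\mathcal H$.

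No image of a non-pivot edge is ever removed. The final graph therefore determines the image of every node of $\Gamma$, by following colors from the roots. We can then undo the switches in reverse order, since $v'$ and $u'$ are the neighbors of $u$ and $v$ in the pivot's color. So the final graph determines both $H$ and the choices, which proves the bound. ∎

### A.3 Describing one closed path

Let $L=\lceil\log n\rceil$. All paths in this section are diagrams with at most $\tau$ edges. We write $|P|$ for the number of edges.

The **core** of a path of positive even length is obtained by deleting both end edges for as long as they have the same color. It is nonempty, because adjacent edges have different colors. A **loop** is a path whose ends are twins. Its core is again a loop. A loop is **good** if at least half of the edges of its core have no twin in the core. Otherwise it is **bad**.

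A **plan** on a path $P$ is a sequence of steps $(u_i,v_i,e_i)$. Set $P_0=P$, and obtain $P_i$ from $P_{i-1}$ by gluing $u_i$ and $v_i$. We keep the names of nodes and edges after gluing, and require that
$$F_i=P_i-\{e_1,\dots,e_i\}$$
is a tree. The **span** $I_i$ of step $i$ is the path from $u_i$ to $v_i$ in $F_{i-1}$. It must have positive even length, and $e_i$ must lie on its core $C_i$.

There are three kinds of steps.

| Kind | Choice of nodes | Weight |
|---|---|---|
| Sampled | An unordered pair $u_i,v_i$; both are *chosen nodes* | $16/(\lvert I_i\rvert\,\lvert C_i\rvert)$ |
| Hit | $u_i$ is an end of $e_{i-1}$, and $v_i$ is the *chosen node* | $16/\lvert C_i\rvert$ |
| Closing | Determined by a positive integer $a\le4L+8$ | $16/\lvert C_i\rvert$ |

For a closing step, take the path in $F_{i-1}$ between the ends of $P$. The span is the first $1/a$ fraction of its core. The weight of a plan is the product of the weights of its steps.

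A plan is **valid** for $\varphi:P\to H$ if every step satisfies three conditions:

1. The nodes $u_i$ and $v_i$ are twins.
2. The edge $e_i$ has no twin on $C_i$.
3. If $i>1$, the smallest subtree of $F_{i-1}$ containing $I_i$ and the ends of $e_{i-1}$ avoids $e_1,\dots,e_{i-1}$.

After gluing, $C_i-e_i$ is then a detour for $e_i$. By Lemma 6, valid steps automatically keep $F_i$ a tree.

**Lemma 8.** *Let $Q$ be a bad loop. The sampled steps with span in $Q$ that satisfy conditions 1 and 2 have total weight at least $1$.*

*Proof.* Take a shortest bad loop $W\subseteq Q$. It is its own core, so more than half of its edges have a twin in $W$.

Two twin edges cannot share a node, so their ends form two different pairs of twins. At most one of these is the pair of ends of $W$. Hence more than half of the edges of $W$ touch an end of a strictly shorter loop in $W$. The ends of one loop touch at most four edges, so there are at least $|W|/8$ shorter loops.

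All of them are good. Summing over the admissible pivots, each contributes weight at least $8/|W|$. ∎

Now fix a diagram $F$ that is a forest with at most $\tau$ edges, and root each tree. A path is **vertical** if one end is an ancestor of the other. We use two families of plans.

A **closing plan** on a given path $P$ consists of fewer than $L$ sampled steps, followed by one closing step.

A **free plan** consists of a path $D\subseteq F$ and a plan on $D$ of one of the following types.

- **(F1)** One sampled step with span $D$, where $D$ is vertical.
- **(F2)** Exactly $L$ sampled steps.
- **(F3)** Between $2$ and $L+1$ steps, each sampled or hit, with one of two properties. Either the ends of $D$ become chosen nodes of two different steps, or they become the two chosen nodes of a non-final step $g$ and $I_{g+1}$ lies in the image of $I_g$.

**Lemma 9.** *There is $\lambda=O(L^2)$ such that, for every $j$:*

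- *the closing plans with $j$ steps on a given path have total weight at most $(\lambda\tau)^j/\tau$;*
- *the free plans with $j$ steps in $F$ have total weight at most $(\lambda\tau)^j$.*

*Proof.* Summing over the pivot cancels the factor $1/|C_i|$. The diagram $P_i$ has at most two leaves, so $F_i$ has at most $2i+2=O(L)$ leaves. Thus $O(L)$ nodes lie at any given distance from a node $u$ of $F_i$, and
$$\sum_{v\ne u}\frac1{\operatorname{dist}(u,v)}=O(L^2).$$
Consequently there is $\mu=O(L^2)$ for which the following bounds hold, whatever the earlier steps were. Sampled and hit steps have total weight at most $\mu\tau$. Those with one prescribed chosen node have total weight at most $\mu$. Closing steps have total weight at most $\mu$. This proves the first claim.

There are at most $4\tau^2$ choices of $D$. Type (F1) has total weight $O(\tau L)$, by summing over the lower end and the distance. Type (F2) has total weight at most $4\tau^2(\mu\tau)^L\le(16\mu\tau)^L$.

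For type (F3), fix $D$ and the one or two steps named in the definition. There are at most $j^2$ choices of these steps. If they are different, each has a prescribed chosen node and contributes at most $\mu$.

Otherwise step $g$ contributes $16/|I_g|$. Step $g+1$ then has a chosen node among at most $|I_g|+1$ candidates, so the two steps together contribute at most $32\mu$.

In both cases the total for type (F3) is $O\bigl(\tau^2j^2\mu^2(\mu\tau)^{j-2}\bigr)$. Take $\lambda$ to be a large constant multiple of $\mu$. ∎

**Lemma 10.** *Let $P\subseteq F$ be a loop under a homomorphism $\varphi:P\to H$. The valid closing plans on $P$, together with the valid free plans with $D\subseteq P$, have total weight at least $1$.*

*Proof.* If $P$ contains a vertical bad loop, Lemma 8 gives enough plans of type (F1). Assume from now on that it does not.

We build plans step by step. At each stage, the extensions we use have total step weight at least $1$. The finished plans then have total weight at least $1$.

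After $i$ sampled steps, let $Q_i$ be the path in $F_i$ between the ends of $P$. We maintain that $Q_i$ is nonempty. For $i>0$, we also maintain that it lies in a subtree that contains the ends of $e_i$ and avoids all pivots. Thus every step with span in $Q_i$ satisfies condition 3.

If $i=L$, we stop with a plan of type (F2). If $Q_i$ is good, we finish with a closing step with $a=1$, and these steps have total weight at least $8$. Otherwise we consider the sampled steps that Lemma 8 provides in $Q_i$.

For such a step, write $e=e_{i+1}$ and $C=C_{i+1}$, and let $X$ be the image of $Q_i$ in $P_{i+1}$. The graph $X-e$ is a subtree of $F_{i+1}$, since $C-e$ connects the ends of $e$. There are three cases.

**Case 1: $e$ has no twin in $X$, and the ends of $P$ remain distinct.** Then $Q_{i+1}\subseteq X-e$, the invariant holds, and we continue.

**Case 2: $e$ has no twin in $X$, and the ends of $P$ are identified.** The graph $X$ has exactly one cycle. The cores of $I_{i+1}$ and of $Q_i$ both become cyclically non-backtracking closed walks in $X$, so both wind around this cycle. The first winds once, since it uses $e$ once. Let the second wind $a$ times.

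Its first winding has the same edge images as $C$, and is therefore a good loop. Provided $a\le4L+8$, the valid closing steps with this value of $a$ have total weight at least $8$. If Case 2 occurs for any of the sampled steps, we use these closing steps in place of all sampled steps, and stop.

To bound $a$, note that $P_i$ has cycle rank $i$ and at most two leaves. Hence it has at most $2i$ nodes of degree at least three. Call these nodes *special*, together with the images of the two ends of $P$ and of its highest node in $F$. There are at most $2L+3$ special nodes.

If $a>4L+8$, some two consecutive windings of $Q_i$ have no special node in their interior. Take a preimage in $P$ of one of their edges and extend it in both directions. It must follow both windings, because their interior nodes have degree two and are not images of ends of $P$. The resulting subpath is vertical, as its interior misses the highest node of $P$. It is its own core, and each of its edges has a twin in it. This is a vertical bad loop, a contradiction.

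**Case 3: $e$ has a twin in $X$.** Among the twins of $e$ on $Q_i$ that are not identified with $e$ in $P_{i+1}$, let $f$ be nearest to $e$. It lies outside $C$, say to the right. Let $x$ be its left end, and let $J$ be the subpath of $Q_i$ from the left end of $C$ to $x$.

The image of $J$, with $e$ deleted, is a subtree that avoids all pivots. It contains $x$ and the end $x'$ of $e$ with $\varphi(x')=\varphi(x)$. These two nodes are distinct, as otherwise $f$ would have folded onto $e$. The path $Q'$ between them is therefore a loop.

If $Q'$ is good, we add a hit step with chosen node $x$. If it is bad, we add a sampled step in $Q'$, using Lemma 8. Either way the valid choices have total weight at least $1$, and we stop.

It remains to show that this plan has type (F3) on some subpath of $P$. We construct paths $D_g\subseteq Q_g$ for $g=i,i-1,\dots,0$. Each end of $D_g$ gets an *owner*, which is a step that has this end as a chosen node.

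Pick preimages on $J$ of the two nodes of the last step. For a hit step, pick $x$ and the end $x'$ of $e$. Let $D_i$ be the smallest subpath of $Q_i$ containing these preimages and $I_{i+1}$. Its left end is an end of $I_{i+1}$ and has owner $i+1$. Its right end has owner $i+1$ if it is an end of $I_{i+1}$, and owner $i+2$ otherwise. The image of $D_i$ stays connected when $e$ is deleted, so it contains $I_{i+2}$.

Given $D_g$, pick preimages of its ends on $Q_{g-1}$. Let $D_{g-1}$ be the smallest subpath containing them and $I_g$. Its image stays connected when $e_g$ is deleted, so it contains $D_g$. An end of $D_{g-1}$ that is an end of $I_g$ gets owner $g$. Any other end inherits its owner from $D_g$.

The images of $D_0$ thus contain all spans. The rest of $P$ consists of pendant paths, so our steps form a valid plan of the same weight on $D_0$.

If the ends of $D_0$ have different owners, the first alternative in (F3) holds. Otherwise let $g$ be their common owner. It is not the last step, because the left end of $D_i$ has owner $i+1$. By construction $D_{g-1}=I_g$, and its image contains $I_{g+1}$. This is the second alternative. ∎

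### A.4 Describing a run

We describe a run by a **script**, from which it can be replayed without knowing $H$. All ties in the replay are broken by a fixed rule.

**State of the replay.** The replay keeps a diagram $\Gamma$ with pebbles on its nodes and a list of pivots $e_1,\dots,e_r$. Initially $\Gamma$ has one isolated root for each occupied node of $H$.

It also keeps *clearances*. An edge is *cleared of $i$* if it has been declared to avoid $e_i$. Folded edges pool their clearances. A pivot is cleared of all other pivots, and every edge is cleared of the pivots in other components.

For the scripts that we associate with $H$, the following invariants hold.

1. There is a homomorphism $\varphi:\Gamma\to H$ that gives the correct positions of roots and pebbles. Different components have disjoint images, and all clearances are true.
2. The cycle rank of $\Gamma$ is at most $r$.
3. Each pivot $e_i$ has a detour whose edges are cleared of $1,\dots,i$. If its component has a later pivot, then some walk with the same clearances, called a *link*, joins an end of $e_i$ to an end of the next such pivot.
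4. Between moves, every non-pivot edge is cleared of all pivots. Two pebbles then share a node of $\Gamma$ exactly when they share a node of $H$.

By Lemma 6, the non-pivot edges form a spanning forest. By invariant 4, the replay knows each observation, and hence the next move.

**Replaying a move.** The replay moves the pebble in $\Gamma$. If the required edge is missing, it creates the edge with a new leaf. The script may **merge** this leaf with a node of another component. The replay then performs tests of two kinds.

*Pivot tests* come first. Suppose some non-pivot edge is not fully cleared. In its component, start at an end of the last pivot, and let $R$ be the subtree reachable by fully cleared non-pivot edges. Among the pairs $(f,i)$ where $f$ is a non-pivot edge that touches $R$ and is not cleared of $i$, choose one with $i$ largest. The test asks whether $\varphi(f)=\varphi(e_i)$. A negative answer adds the clearance.

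Both ends of $e_i$ lie in $R$. We prove this for all pivots $e_g$ of the component with $g\ge i$, by downward induction. Consider an edge that touches $R$ and is cleared of $1,\dots,g$. Either it is a later pivot, whose ends are in $R$, or it is fully cleared by the maximality of $i$. So a walk of such edges cannot leave $R$. Apply this first to the link of $e_g$, if there is one, and then to its detour.

*Pebble tests* are performed only when no pivot test remains. They ask whether the moved pebble has the same image as each other pebble that is on a different node of its component. A test answered negatively is not repeated within the move.

Each test determines a forest path $P$, which is a loop if the true answer is positive. For a pebble test, $P$ joins the two pebbles. For a pivot test, it joins the end of $f$ in $R$ to the end of $e_i$ on the same side. These nodes are distinct when the answer is positive, since $\Gamma$ is folded. In both cases $P$ lies in a fully cleared subtree, which also contains the ends of the component's last pivot if there is one.

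**Instructions.** The *default continuation* of a replay answers all tests negatively and performs no merges, until move $\tau$ is complete. It only adds leaves, so it determines a forest $F$ of non-pivot edges with at most $\tau$ edges.

A script is a sequence of instructions. Each follows the default continuation up to a specified moment and then acts.

- A *merge instruction* names a move, and a node with which the new leaf of that move is identified.
- A *closing instruction* names a gap $\gamma\ge0$ and a closing plan. After $\gamma$ negative tests, the plan is applied to the path of the next test.
- A *free instruction* names a free plan in $F$. It is applied as soon as both ends of its path $D$ exist.

Applying a plan glues its pairs and appends its pivots. It also declares the clearances for the new detours and links. The link to the plan's first pivot is a forest path, and the remaining links come from condition 3 of validity. Testing then resumes, starting with pivot tests.

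After the last instruction, the replay follows the default continuation to the end. The weight of a script is the product of the weights of its plans.

**Scripts for a given graph.** Fix $H$. From the current state, find the first moment at which the default continuation is wrong. If there is none, end the script. Otherwise one of two things happens.

First, a new leaf may have its image in the image of another component. We issue a merge instruction with a node that has this image. The two components had disjoint images, so the new edge has no twin and causes no folding. We declare it fully cleared. All non-pivot edges are now fully cleared, so all detours and links can be taken in the forest.

Second, a test may be positive. Its path $P$ is then a loop in $F$, and we branch over all the plans of Lemma 10. A free plan is applied no later than this test, so every negative answer given before it is true. The path $P$, and its forest connection to the last pivot, avoid all old pivots. Together with validity of the plan, this makes the new clearances true. Each step adds one pivot and raises the cycle rank by at most one. Hence the invariants are preserved.

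There are fewer than $p$ merges and at most $\tau$ pivots, so this construction terminates. By Lemma 10, **the scripts associated with $H$ have total weight at least $1$.**

*Proof of Theorem 2.* Consider a script associated with $H$, with $r$ pivots. By invariants 1 and 4, $H$ is compatible with its final diagram $\Gamma$.

Every generator of $Z$ is the image of a mod-2 edge set of $\Gamma$ whose odd-degree nodes are roots. These edge sets form a space of dimension at most $r+p$. Thus $\dim Z\ge K+p$ implies $r\ge K$.

We now bound the total weight of all scripts with $r\ge p$ pivots that are associated with at least one graph. There are $2^{O(r)}$ choices for the sequence of instruction kinds and plan lengths. The merges can be specified in at most $n^{2p}$ ways.

A replay has at most $\tau p$ negative pebble tests. It has at most $\tau r$ negative pivot tests, since each gives a new clearance to one of the at most $\tau$ created edges. The gaps therefore sum to at most $2\tau r$. With $a\le r$ closing instructions, the number of gap sequences is at most
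$$\binom{2\tau r+a}{a}\le\frac{(3\tau r)^a}{a!}\le\tau^a e^{3r}.$$

Fix these data and sum over the plans in order. The preceding instructions determine the forest for a free plan. Together with the gap, they determine the path for a closing plan. By Lemma 9 the sum is at most $(\lambda\tau)^r\tau^{-a}$. The total weight is therefore at most $n^{2p}(A\lambda\tau)^r$, for an absolute constant $A$.

Each script determines its final diagram, so Lemma 7 gives
$$\Pr[\dim Z\ge K+p]\le n^{2p}\sum_{r\ge K}\Bigl(\frac{2A\lambda\tau}{\nu}\Bigr)^r .$$
Since $\lambda=O(\log^2n)$, a small enough $c$ makes the ratio at most $1/4$ and ensures $\tau\le\nu/12$. The sum is then at most $2^{-K}$. ∎

## B Proofs for Section 4.2

Fix a node $o$. For $H\in\mathcal H$, let $H_o$ be the component containing $o$.

**Lemma 11.** *There is an absolute constant $c'>0$ such that every team with space $S$ has a graph $H\in\mathcal H$ with the following property. With probability at least $5/6$ over the team's random choices, for every initial placement in $H_o$, the first*
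$$T_0=\Bigl\lfloor\frac{c'mn}{S\log^2n}\Bigr\rfloor$$
*moves leave $\dim Z$ below the cycle rank of $H_o$.*

*Proof.* Draw $H$ uniformly. Consider the cycle through $o$ that alternates colors $1$ and $2$. By Lemma 7 with one pivot, it has any specified even length up to $\nu/12$ with probability at most $2/\nu$. So with probability at least $11/12$, the component $H_o$ has more than $\nu/12$ nodes. Its cycle rank then exceeds $(d/2-1)\nu/12\ge d\nu/72$.

A move raises $\dim Z$ by at most one, because the histories of pebbles already on a common node agree modulo $Z$. If $S>\tau$, then $T_0<d\nu/72$ for small $c'$, and we are done.

Assume $S\le\tau$. Fix the random choices in advance, as one transition table for each time. Cut the run into blocks of $\tau$ moves, and apply Theorem 2 with $K=\lceil10S\rceil$ to every block and every possible starting configuration.

There are at most $n^3\le2^{3S}$ blocks and at most $2^S$ configurations. Also $n^{2p}\le2^{2S}$. Except with probability $2^{-4S}\le1/12$ over $H$, the space $Z_{\rm block}$ of every block therefore has dimension at most $12S$. Here histories are reset at the start of the block.

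Each block raises the dimension of the full space $Z$ by at most $\dim Z_{\rm block}$. To see this, for each node $v$ occupied at the start of the block, let $h_v$ be the full history of one pebble there. The other pebbles at $v$ have the same history modulo the old $Z$. Modulo the old $Z$, every new generator is then in the image of $Z_{\rm block}$ under the linear map
$$z\longmapsto z+\sum_{v\text{ of odd degree in }z}h_v .$$

It follows that $\dim Z\le12S(T_0/\tau+1)<d\nu/72$ for small $c'$ and large $n$. For every fixed sequence of random choices, this bound and the bound on the cycle rank hold together with probability at least $5/6$ over $H$. Averaging gives the required graph. ∎

*Proof of Theorem 3.* Consider the given team on $H^0$, with $s=(o,0)$ and $t=(o,1)$. This is a $d$-regular graph with $n$ nodes in which $s$ and $t$ are disconnected. A team on $H$ can simulate this run by storing the sheet of each pebble, using space at most $S+p\le2S$. Apply Lemma 11 to the simulating team, and suppose $T\le T_0$.

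With probability at least $1/2-1/6$, the run answers "disconnected" while $\dim Z$ is below the cycle rank of $H_o$. Fix such a run that has positive probability. Take $x$ from Lemma 1 for $H_o$, and extend it by zero to the rest of $H$.

In $H^x$, the nodes $s$ and $t$ are connected. The same moves give the same observations there, so the same run has positive probability on $H^x$. It gives a forbidden answer. Hence $T>T_0$, which proves the theorem. ∎

*Proof of Corollary 4.* For the upper bound, walk randomly from $s$ for a sufficiently large multiple of $n^2$ moves, and answer "connected" exactly if $t$ is reached. The error is bounded by [17] and Markov's inequality. The lower bound is Theorem 3 with $m=\Theta(n^2)$. ∎

*Proof of Corollary 5.* We may assume $k,M\le n$. Simulate the network with one pebble per agent, $M+k$ pebbles for marked nodes, and one scout. The control stores all embeddings.

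In each step, the scout visits the three neighbors of every agent to identify the agents and marks there. The control computes the updates, moves mark pebbles by jumps, and moves the agents by walks. This takes $O(k\ell)$ moves in total and space $O((k+M)(b+\log n))$.

Suppose the claimed bound fails for a sufficiently small constant. Lemma 11 with $d=3$ then gives a run on $H_o$ of positive probability that outputs a number while $\dim Z$ is below the cycle rank.

By Lemma 1, the same run is possible on a connected double cover of $H_o$, with all agents starting on sheet $0$. This placement is allowed under either starting rule. Both graphs have at most $n$ nodes, but their sizes differ by a factor of two. The output is therefore wrong on one of them, a contradiction. ∎
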